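# Logic of Linear Epistemic Deciders

Claude

*Autonomous unpublished manuscript*

## (Undecidability from Krull Dimension Two)

**Abstract.** Kramer's logic LDiiP of negation-complete interactive proofs, or *epistemic deciders*, has a concrete semantics in which an agent receives a message and then mines her data. We ask when the laws of this semantics are decidable if messages are linear combinations of names over a finitely generated commutative ring $R$ and data mining is linear span.

If $R$ has Krull dimension at least two, the laws are not recursively enumerable. Thus for Abelian groups with a homomorphism, where data mining takes polynomial time, no effective proof system is sound and complete for the concrete semantics. If $R/pR$ is finite for every prime $p$, the laws are decidable. In all remaining cases they are at least as hard as the existential theory of some field $\mathbb F_q((t))$ with a constant for $t$, and they are decidable under the hypothesis (R4), a consequence of resolution of singularities in positive characteristic.

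Our proof also shows that the quasi-identities with constants that hold in all finite quotients of $\mathbb Z[h]$ are undecidable.

**Keywords:** agents as proof checkers, concrete Kripke semantics, epistemic deciders, finite rings, Hilbert's tenth problem, homomorphic messages, Krull dimension.

## 1 Introduction

This paper concerns Kramer's modal logic LDiiP [Kra12], interpreted over agents who can add messages and multiply them by scalars from a ring $R$. Our goal is to find out for which $R$ the resulting laws can be decided, or at least axiomatised. Throughout, $R$ is a fixed commutative ring with unit, finitely generated as a $\mathbb Z$-algebra.

### 1.1 Motivation

#### 1.1.1 Theoretical concept

LDiiP has two semantics. The concrete one is built from histories of received messages and a data-mining operator. The abstract one retains four properties of the concrete accessibility relation. Kramer's adequacy and decidability statements concern the abstract semantics [Kra12, Theorem 3 and Corollary 4]. About the concrete one, he observes that accessibility is computable in polynomial time whenever data mining is [Kra12, Fact 3]. This suggests a question:

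> If an agent can mine her data efficiently, can we decide which laws her epistemic deciders obey?

Linear messages show what is at stake. Read $M\veebar_a a\,\mathsf k\,M'$ as "on receiving $M$, agent $a$ knows $M'$". It holds exactly when $a$ already knows $M'-cM$ for *some* scalar $c$. Hence

$$(M\veebar_a a\,\mathsf k\,M')\to\big((2M\veebar_a a\,\mathsf k\,M')\lor(2M\veebar_a a\,\mathsf k\,(M'-M))\big)$$

is a law over $\mathbb Z$, because every integer is even or odd. Over $\mathbb Z[h]$ it fails for distinct names $M,M'$ and the database $\{M'-hM\}$. The modality thus hides a quantifier over the ring.

It is classical that finite dependence patterns can encode polynomial equations. Sturmfels used this to relate matroid realisability over $\mathbb Q$ to Hilbert's tenth problem [Stu87], and Boege and Yashfe recently proved that recognising algebraic matroids is undecidable [BY26]. There is also a large literature on equations over finitely generated rings, for example [Den78, GMO18].

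Undecidability of equations over $R$ does not answer our question, however. The agent's unknown database may impose further relations, so that formulas can test scalars only in *finite quotients* of $R$. Indeed, our logic is decidable over $\mathbb Z$.

The closest results on finite rings that we know are the following. Universal statements about all commutative rings, equivalently all finite ones, are decidable [Sim70]. The first-order theory of the finite quotients of $\mathbb Z$ is decidable [DM23]. The asymptotic existential theory of the rings $\mathbb F_p[t]/(t^n)$ is undecidable once a predicate for the powers of $t$ is added [Kar23, Proposition 4.1.1]. We have no such predicate, and obtain undecidability from a second dimension instead.

#### 1.1.2 Practical application

Several standard message algebras of protocol analysis are free modules. Our results apply to them as follows.

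| Operations on messages | $R$ | Concrete laws |
|---|---|---|
| exclusive or | $\mathbb F_2$ | decidable |
| Abelian group | $\mathbb Z$ | decidable |
| exclusive or, one homomorphism | $\mathbb F_2[h]$ | decidable under (R4); at least as hard as the existential theory of $(\mathbb F_2((t)),t)$ |
| Abelian group, one homomorphism | $\mathbb Z[h]$ | not recursively enumerable |
| exclusive or, two commuting homomorphisms | $\mathbb F_2[h_1,h_2]$ | not recursively enumerable |

In the third and fourth rows, deduction from a given database takes polynomial time [Del06a]. Security for a bounded number of sessions is decidable for well-defined protocols in the third row [DLLT06], and undecidable in the fourth [Del06b]. Those protocols have message variables and pattern matching. Our formulas contain only ground messages, and our message algebras have no pairing, signing or encryption.

### 1.2 Contribution

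**Conceptual contributions.** First, we answer the question above negatively. In dimension at least two, the concrete laws have no effective axiomatisation, even for one agent (Theorem 1 and Corollary 1). Second, we show that under (R4) this boundary is exact: the laws are decidable if and only if $\dim R\le1$ (Corollary 3). No hypothesis is needed when all $R/pR$ are finite (Theorem 2). Removing it for any other ring of dimension one would decide the existential theory of some $(\mathbb F_q((t)),t)$ (Theorem 3). To our knowledge that problem is open; see [ADF23].

**Technical contributions.** Formulas let us say that an element is *outside* an ideal, and only for restricted polynomials. We first use the socle of a complete intersection to turn such statements into arbitrary polynomial congruences, modulo an ideal that is itself unknown. We then make the congruences certify that their modulus is fine enough to determine the leading forms of their solutions. In dimension two, ratios of leading forms of equal degree make up a rational function field $\mathbb F_q(t)$, over which equations are undecidable. This works in mixed characteristic too, and yields a purely algebraic undecidability result (Corollary 2).

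### 1.3 Roadmap

Section 2.1 fixes the language. Section 2.2.1 recalls the concrete semantics and translates between formulas and linear algebra. Section 2.2.2 contains the main results and the undecidability proof. Two auxiliary lemmas and the results in dimension at most one are proved in Appendix A.

## 2 LDiiP over a ring

### 2.1 Syntactically

**Definition 1 (Language).** Let $\mathcal A$ be a non-empty finite set of agents. The set $\mathcal M$ of *messages* is the free $R$-module on a countably infinite set of names that includes $\mathcal A$. Formulas are given by

$$\phi::=P\mid\neg\phi\mid\phi\land\phi\mid M\veebar_a\phi,$$

where the atoms $P$ include the *knowledge atoms* $a\,\mathsf k\,M$. For a finite set $\mathcal D=\{M_1,\dots,M_r\}$, listed in any order, we write $[\mathcal D]_a\phi$ for $M_1\veebar_a(\cdots(M_r\veebar_a\phi))$.

Scalars are written as integer polynomials in fixed generators of $R$. Their equality is decidable. We write $\langle\mathcal D\rangle$ for the submodule spanned by $\mathcal D$.

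### 2.2 Semantically

#### 2.2.1 Concretely

The following is [Kra12, Definition 3], with span as the data-mining operator.

**Definition 2 (Concrete models).** States are the terms $s::=\mathtt 0\mid\mathtt{succ}_a^M(s)$. Let $K_a(s)$ be the span of the messages $M$ for which $\mathtt{succ}_a^M$ occurs in $s$, and put

$$\sigma_a^M(s):=\begin{cases}s&\text{if }M\in K_a(s),\\ \mathtt{succ}_a^M(s)&\text{otherwise.}\end{cases}$$

A *concrete model* makes $a\,\mathsf k\,M$ true at $s$ iff $M\in K_a(s)$, and interprets the other atoms arbitrarily. The connectives are classical, and $s\models M\veebar_a\phi$ iff $\sigma_a^M(s)\models\phi$. We write $\mathrm{LDiiP}(R)$ for the set of formulas true at all states of all concrete models.

**Fact 1.** Every family of finitely generated submodules of $\mathcal M$, indexed by $\mathcal A$, equals $(K_a(s))_a$ for some $s$. Moreover,

$$s\models[\mathcal D]_a\,a\,\mathsf k\,M\quad\text{iff}\quad M\in K_a(s)+\langle\mathcal D\rangle.$$

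*Proof.* For the first claim, let each agent receive generators of her submodule. For the second, note that $K_a(\sigma_a^M(s))=K_a(s)+RM$ in both cases of the definition. ∎

Let $\mathrm{Uns}(R)$ be the following problem. Given finitely many linear systems $B_j(c)z=v_j(c)$ with entries in $R[c_1,\dots,c_m]$, is there $c\in R^m$ for which *none* of them is solvable over $R$?

**Proposition 1 (From formulas to linear systems).** If $\mathrm{Uns}(R)$ is decidable, then so is $\mathrm{LDiiP}(R)$.

*Proof.* We decide whether a formula $\phi$ is satisfiable. Let $W$ be the finite set of messages in $\phi$. The *profile* of a state $s$ records which of the statements

$$M\in K_a(s)+\langle\mathcal D\rangle\qquad(a\in\mathcal A,\ M\in W,\ \mathcal D\subseteq W)$$

are true.

The modalities are interpreted by functions, so they commute with the connectives. Hence $\phi$ is equivalent to a Boolean combination of atoms preceded by strings of modalities. Such a string leads from $s$ to $s$ extended by those receptions that are new when they occur. The profile determines these receptions. It therefore determines which strings reach the same state, and which knowledge atoms of $\phi$ hold there. The other atoms are unconstrained. So we can decide from the profile of $s$ whether some model satisfies $\phi$ at $s$.

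It remains to decide which of the finitely many candidate profiles occur. For each positive entry $(a,M,\mathcal D)$, form the vector $M-\sum_{M'\in\mathcal D}c_{M'}M'$ with fresh parameters. Let $K_a^c$ be the span of the vectors formed for $a$. These modules satisfy all positive entries.

If $s$ has the given profile, then $K_a^c\subseteq K_a(s)$ for all $a$ and suitable $c$, so the $K_a^c$ also satisfy the negative entries. Conversely, if the $K_a^c$ satisfy the negative entries, the profile occurs by Fact 1. Each negative entry says that a linear system depending on $c$ is unsolvable. ∎

In the other direction we can express the following conditions.

**Definition 3 (Tree conditions).** Take a tree on $\{0,\dots,m\}$ with root $0$, and write $i^-$ for the parent of $i$. Define monomials $\mu_0:=1$ and $\mu_i:=c_i\mu_{i^-}$. A *tree condition* on $c_1,\dots,c_m$ is a statement

$$f_0\notin(f_1,\dots,f_r)$$

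about an ideal of $R$, in which each $f_j$ is an $R$-linear combination of $\mu_0,\dots,\mu_m$.

**Proposition 2 (From tree conditions to formulas).** Given finitely many tree conditions on $c_1,\dots,c_m$, possibly with different trees, we can compute a formula that is satisfiable iff some $c\in R^m$ satisfies them all. The formula has one agent and only knowledge atoms.

*Proof.* Choose distinct names $e_0,\dots,e_m,d_1,\dots,d_m$. For $f=\sum r_i\mu_i$, put $\hat f:=\sum r_ie_i$. The formula is the conjunction of

$$d_i\veebar_a a\,\mathsf k\,e_i\qquad(1\le i\le m)$$

and, for each condition, of

$$\neg[\mathcal D]_a\,a\,\mathsf k\,\hat f_0,\qquad\text{where }\mathcal D:=\{d_i-e_{i^-}:1\le i\le m\}\cup\{\hat f_1,\dots,\hat f_r\}.$$

Let $K^c:=\langle e_i-c_id_i:1\le i\le m\rangle$. The positive conjuncts say that $K_a(s)\supseteq K^c$ for some $c$. The negative ones remain true when $K_a(s)$ shrinks. So the formula is satisfiable iff some $K^c$ satisfies the negative conjuncts.

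Fix a condition. The quotient of $\mathcal M$ by $K^c$ and the vectors $d_i-e_{i^-}$ is free on $e_0$ and the unused names. In it, $e_i=\mu_i(c)e_0$. Thus $\hat f_0\in K^c+\langle\mathcal D\rangle$ iff $f_0(c)\in(f_1(c),\dots,f_r(c))$. ∎

#### 2.2.2 Algebraically

We can also interpret tree conditions locally.

**Fact 2 (Localisation).** Let $\mathfrak p\subseteq\mathfrak m$ be a prime and a maximal ideal of $R$, and let $A:=(R/\mathfrak p)_{\mathfrak m}$. For $f\in R$ and an ideal $I$ of $R$,

$$f\in IA\quad\text{iff}\quad f\in I+\mathfrak p+\mathfrak mf.$$

Hence Proposition 2 also holds for tree conditions read as $f_0\notin(f_1,\dots,f_r)A$.

*Proof.* The left side says that $rf\in I+\mathfrak p$ for some $r\notin\mathfrak m$. After multiplying by an inverse of $r$ modulo $\mathfrak m$, we may take $r\in1+\mathfrak m$. This is the right side. Adding generators of $\mathfrak p$ and of $\mathfrak mf_0$ to a tree condition gives a tree condition. ∎

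A finitely generated domain of dimension $d$ has a maximal ideal at which it is regular of dimension $d$, and all its residue fields at maximal ideals are finite. From here to Corollary 2, assume $\dim R\ge2$. We may then fix $\mathfrak p$ and $\mathfrak m$ such that $A$ is a two-dimensional regular local ring, with residue field $\mathbb F_q$.

Choose $x,y\in R$ generating the maximal ideal $\mathfrak n$ of $A$. The ring $A$ is factorial, its $\mathfrak n$-adic order $\operatorname{ord}$ is a valuation, and its associated graded ring is $\mathbb F_q[X,Y]$. Every map $R\to A/\mathfrak n^j$ is onto.

**Definition 4 (Socle solutions).** A *socle solution* of polynomials $Q_1,\dots,Q_r\in R[\alpha,\beta,c_1,\dots,c_m]$ is an assignment of values in $R$ such that, for $J:=(x\alpha,y\beta)A$,

$$\alpha\beta\notin J\quad\text{and}\quad Q_1,\dots,Q_r\in J.$$

The next lemma is a special case of the determinantal description of the socle of a complete intersection; compare [Wie69].

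**Lemma 1 (Membership from non-membership).** An assignment is a socle solution iff $\alpha\beta\notin J+(Q_1,\dots,Q_r)A$.

*Proof.* It suffices to show that if $\alpha\beta\notin J$, then every ideal strictly containing $J$ contains $\alpha\beta$.

Suppose that a prime element $\pi$ of $A$ divides both $x\alpha$ and $y\beta$. If $\pi\nmid\alpha$, then $\pi$ is associated to $x$, so $x\mid\beta$ and $\alpha\beta\in J$. The case $\pi\nmid\beta$ is symmetric. If $\pi$ divides both $\alpha$ and $\beta$, write $\pi=rx+r'y$. Then

$$\alpha\beta=r(\beta/\pi)\,x\alpha+r'(\alpha/\pi)\,y\beta\in J.$$

So there is no such $\pi$, and $A/J$ is an Artinian complete intersection. It is therefore Gorenstein, and its socle is its unique minimal non-zero ideal. The class of $\alpha\beta$ is non-zero and is killed by $x$ and $y$, so it generates the socle. ∎

The condition in Lemma 1 is not yet a tree condition. Besides the arbitrary $Q_i$, it contains all three monomials $\alpha$, $\beta$ and $\alpha\beta$.

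**Lemma 2 (Expressing congruences).** From $Q_1,\dots,Q_r$ we can compute a formula, with one agent and only knowledge atoms, that is satisfiable iff they have a socle solution.

*Proof.* Introduce variables for copies and intermediate results. We may then assume that $r\ge1$ and that each $Q$ in the list is affine-linear or has the form $c_l-c_ic_j$, with three distinct variables other than $\alpha,\beta$. Take a new variable $\beta'$ and impose

$$\beta\notin(x,y\beta')A,\qquad\alpha\beta'\notin(x\alpha,y\beta,Q)A\quad\text{for each }Q.\tag{1}$$

These are tree conditions. For the first, attach every variable to the root. For the others, make $\beta'$ a child of $\alpha$, make $c_j$ a child of $c_i$ if $Q=c_l-c_ic_j$, and attach the remaining variables to the root.

A socle solution has $\beta\notin xA$, and so satisfies (1) with $\beta':=\beta$.

Conversely, assume (1). The ring $A/xA$ is a discrete valuation ring with uniformiser $y$, so the first condition gives $\beta'\in(x,\beta)A$. Hence $\alpha\beta'\in J+\alpha\beta A$. The other conditions now give $\alpha\beta\notin J+QA$ for each $Q$. By Lemma 1, applied to each $Q$, we have a socle solution.

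Conclude by Proposition 2 and Fact 2. ∎

Next we measure orders with a norm form, an idea that goes back to Julia Robinson [Rob49]; see also [Rum80]. Choose

$$N(U,W):=U^2+\nu_1UW+\nu_2W^2\qquad(\nu_1,\nu_2\in R)$$

with irreducible reduction over $\mathbb F_q$, also written $N$. Put $\delta:=N(x,y)\in R$ and $\Delta:=N(X,Y)\in\mathbb F_q[X,Y]$.

**Lemma 3 (Norms).**

1. For all $u,w,z\in A$,
$$\operatorname{ord}\big(N(u,w)+xyz^2\big)=2\min(\operatorname{ord}u,\ \operatorname{ord}w,\ 1+\operatorname{ord}z).$$
2. If $e\in A$ has leading form $\Delta^r$ with $r\ge1$, then for every $j$ there are $\xi,\eta\in R$ with $N(\xi,\eta)\equiv e\pmod{\mathfrak n^j}$.

*Proof.* See Appendix A.1. ∎

Let $F:=\mathbb F_q(t)$ with $t=Y/X$, the field of ratios of forms of equal degree. Let

$$\mathcal O:=\mathbb F_q[X^2/\Delta,\ XY/\Delta,\ Y^2/\Delta]\subseteq F.$$

This ring consists of the fractions $C/\Delta^n$ with $C$ a form of degree $2n$. It is the coordinate ring of the projective line without the closed point $\Delta=0$, and hence a Dedekind domain with fraction field $F$.

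**Lemma 4 (Denominators).** From a finite system $E$ of polynomial equations over $F$ we can compute a system $E'$ over $\mathcal O$ such that:

1. if $E$ is solvable in $F$, then $E'$ is solvable in $\mathcal O$;
2. if $E'$ is solvable in $F$, then $E$ is solvable in $F$.

*Proof.* See Appendix A.2. ∎

**Theorem 1 (Undecidability).** If $\dim R\ge2$, then $\mathrm{LDiiP}(R)$ is not recursively enumerable. This already holds for formulas with one agent and only knowledge atoms.

*Proof.* Solvability of finite systems of polynomial equations over $\mathbb F_q(t)$ is undecidable, by Pheidas [Phe91] for odd $q$ and Videla [Vid94] for even $q$. The solvable systems are recursively enumerable, so the unsolvable ones are not. By Lemma 2, it suffices to compute from a system $E$ a list of polynomials that has a socle solution iff $E$ is solvable in $F$.

*Construction.* Form $E'$, with unknowns $z_1,\dots,z_m$. By homogenising and lifting coefficients, write its equations as

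$$\overline\Phi_j(1,\ X^2/\Delta,\ XY/\Delta,\ Y^2/\Delta,\ z_1,\dots,z_m)=0,$$

where the $\Phi_j$ are forms over $R$ of a common degree $d\ge1$ and the bar denotes reduction to $\mathbb F_q$.

Take variables $\alpha,\beta,u,w,c_1,\dots,c_m$, and abbreviate

$$g:=N(u,w),\qquad f_j:=\Phi_j(\delta g,\ x^2g,\ xyg,\ y^2g,\ c_1,\dots,c_m).$$

The *test pairs* are the pairs $(xc_i,\ \delta g)$ and $(f_j,\ (\delta g)^d)$. Modulo $J=(x\alpha,y\beta)A$, we require

$$\alpha\equiv(xu)^{12d},\qquad\beta\equiv(yw)^{12d},\tag{2}$$

and, for each test pair $(f,H)$ with its own new variables $\xi,\eta$,

$$N(\xi,\eta)+xyf^4\equiv\delta^2H^4.\tag{3}$$

*A socle solution yields a solution of $E$.* Put $\ell:=1+\min(\operatorname{ord}\alpha,\operatorname{ord}\beta)$. This is finite because $\alpha\beta\notin J$, and $J\subseteq\mathfrak n^\ell$. Put $n:=\min(\operatorname{ord}u,\operatorname{ord}w)$. Reading (2) modulo $\mathfrak n^\ell$ shows that $n$ is finite and

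$$\ell-1=12d(n+1).$$

By Lemma 3.1, $\operatorname{ord}g=2n$. So the right side of (3) has order

$$4+4\operatorname{ord}H\le4+8d(n+1)<\ell.$$

The left side therefore has the same order. By Lemma 3.1, that order is at most $2+4\operatorname{ord}f$. Hence $\operatorname{ord}f>\operatorname{ord}H$ for every test pair, that is,

$$\operatorname{ord}c_i\ge2n+2,\qquad\operatorname{ord}f_j>d(2n+2).\tag{4}$$

Let $G\neq0$ be the leading form of $g$, and let $C_i$ be the class of $c_i$ in $\mathfrak n^{2n+2}/\mathfrak n^{2n+3}$. By (4),

$$\overline\Phi_j(\Delta G,\ X^2G,\ XYG,\ Y^2G,\ C_1,\dots,C_m)=0.$$

Dividing by $(\Delta G)^d$ shows that $z_i:=C_i/(\Delta G)$ solves $E'$ in $F$. So $E$ is solvable by Lemma 4.

*A solution of $E$ yields a socle solution.* By Lemma 4, $E'$ has a solution in $\mathcal O$. Write it as $z_i=C_i/\Delta^{n+1}$, where $n$ is a sufficiently large power of $q$ and each $C_i$ is a form of degree $2n+2$. Choose $c_i\in R$ of order at least $2n+2$ with class $C_i$. Put

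$$\ell:=12d(n+1)+1,\qquad u:=x^n,\quad w:=y^n,\quad\alpha:=x^{\ell-1},\quad\beta:=y^{\ell-1}.$$

Then (2) holds and $J=(x^\ell,y^\ell)A\supseteq\mathfrak n^{2\ell}$. Also $\alpha\beta\notin J$, since otherwise unique factorisation would give $1\in(x,y)A$.

Because $n$ is a power of $q$, the leading form of $g$ is $N(X^n,Y^n)=\Delta^n$. The equations of $E'$ therefore give (4). So for each test pair, $\operatorname{ord}f>\operatorname{ord}H$ and the leading form of $H$ is a power of $\Delta$. It follows that the leading form of $\delta^2H^4-xyf^4$ is a positive power of $\Delta$. Lemma 3.2 supplies $\xi,\eta$ satisfying (3) modulo $\mathfrak n^{2\ell}$, and hence modulo $J$. ∎

**Corollary 1 (Concrete incompleteness).** If $\dim R\ge2$, then no proof system with a recursively enumerable set of theorems is sound and complete for the concrete semantics. In particular, no effective extension of LDiiP is.

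*Proof.* Immediate from Theorem 1. ∎

**Corollary 2 (Finite quotients).** If $\dim R\ge2$, then the tuples $(f_0,\dots,f_r)$ of polynomials over $R$ with the following two equivalent properties are not recursively enumerable:

1. $f_0(c)\in(f_1(c),\dots,f_r(c))$ for all tuples $c$ from $R$;
2. every finite quotient ring of $R$ satisfies $\forall c\,(f_1(c)=\dots=f_r(c)=0\to f_0(c)=0)$.

*Proof.* By Krull's intersection theorem and the finiteness of the residue fields, every ideal of $R$ is an intersection of ideals of finite index. This gives the equivalence. By Lemma 1 and Fact 2, the absence of a socle solution is an instance of property 1. Now use the reduction in the proof of Theorem 1. ∎

It matters here that the finite rings are quotients of $R$. With all finite $R$-algebras in their place, property 2 becomes ordinary ideal membership in $R[c]$, which is decidable.

We turn to dimension at most one. Hypothesis (R4) says that every large field $k$ is existentially closed in every extension field that has a $k$-rational place. It follows from resolution of singularities [ADF23]. We use it only through a theorem of Dittmann and Fehm, quoted in Appendix A.3.

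**Theorem 2 (Decidability).** $\mathrm{Uns}(R)$ and $\mathrm{LDiiP}(R)$ are decidable in each of the following cases:

1. $R/pR$ is finite for every prime number $p$;
2. $\dim R\le1$ and (R4) holds.

*Proof.* See Appendix A.3. ∎

**Theorem 3 (Hardness in dimension one).** Suppose that $\dim R=1$ and that $R/pR$ is infinite for a prime $p$. Then for some power $q$ of $p$, the existential theory of the field $\mathbb F_q((t))$ with a constant for $t$ is Turing reducible to $\mathrm{LDiiP}(R)$. For $R=\mathbb F_p[h]$ we may take $q=p$.

*Proof.* See Appendix A.4. ∎

**Corollary 3 (Dichotomy).** Suppose that the additive group of $R$ is torsion-free, or that (R4) holds. Then the following are equivalent:

1. $\mathrm{LDiiP}(R)$ is decidable;
2. $\mathrm{LDiiP}(R)$ is recursively enumerable;
3. $\dim R\le1$.

*Proof.* If $R$ is torsion-free and $\dim R\le1$, then every prime number $p$ is a non-zero-divisor. So $R/pR$ has dimension at most zero and is finite. Apply Theorems 1 and 2. ∎

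## 3 Conclusion

Efficient data mining does not make the laws of concrete epistemic deciders axiomatisable. For linear messages, axiomatisability fails from Krull dimension two onwards, and under (R4) it fails only there. We have not determined the complexity of the decidable cases, nor treated non-commuting homomorphisms.

## References

- [ADF23] S. Anscombe, P. Dittmann and A. Fehm. Axiomatizing the existential theory of $\mathbb F_q((t))$. *Algebra & Number Theory* 17, 2023.
- [BY26] T. Boege and G. Yashfe. Recognition of algebraic matroids is undecidable. arXiv:2607.14907.
- [Del06a] S. Delaune. Easy intruder deduction problems with homomorphisms. *Information Processing Letters* 97, 2006.
- [Del06b] S. Delaune. An undecidability result for AGh. *Theoretical Computer Science* 368, 2006.
- [Den78] J. Denef. The Diophantine problem for polynomial rings and fields of rational functions. *Trans. Amer. Math. Soc.* 242, 1978.
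- [DF24] P. Dittmann and A. Fehm. On the existential theory of the completions of a global field. arXiv:2401.11930.
- [DL78] J. Denef and L. Lipshitz. Diophantine sets over some rings of algebraic integers. *J. London Math. Soc.* 18, 1978.
- [DLLT06] S. Delaune, P. Lafourcade, D. Lugiez and R. Treinen. Symbolic protocol analysis in presence of a homomorphism operator and exclusive or. *ICALP*, LNCS 4052, 2006.
- [DM23] J. Derakhshan and A. Macintyre. Decidability of the class of all the rings $\mathbb Z/m\mathbb Z$: a problem of Ax. *Forum of Mathematics, Sigma* 11, 2023.
- [GMO18] A. Garreta, A. Miasnikov and D. Ovchinnikov. Studying the Diophantine problem in finitely generated rings and algebras via bilinear maps. arXiv:1805.02573.
- [Gre66] M. J. Greenberg. Rational points in Henselian discrete valuation rings. *Publ. Math. IHÉS* 31, 1966.
- [Kar23] K. Kartas. An undecidability result for the asymptotic theory of $p$-adic fields. *Ann. Pure Appl. Logic* 174, 2023. arXiv:2105.03771.
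- [Kra12] S. Kramer. Logic of negation-complete interactive proofs (formal theory of epistemic deciders). arXiv:1208.5913.
- [Phe91] T. Pheidas. Hilbert's tenth problem for fields of rational functions over finite fields. *Invent. Math.* 103, 1991.
- [Rob49] J. Robinson. Definability and decision problems in arithmetic. *J. Symbolic Logic* 14, 1949.
- [Rum80] R. Rumely. Undecidability and definability for the theory of global fields. *Trans. Amer. Math. Soc.* 262, 1980.
- [Sch72] C. Schoeller. Groupes affines, commutatifs, unipotents sur un corps non parfait. *Bull. Soc. Math. France* 100, 1972.
- [Sim70] H. Simmons. The solution of a decision problem for several classes of rings. *Pacific J. Math.* 34, 1970.
- [Stu87] B. Sturmfels. On the decidability of Diophantine problems in combinatorial geometry. *Bull. Amer. Math. Soc.* 17, 1987.
- [Vid94] C. Videla. Hilbert's tenth problem for rational function fields in characteristic 2. *Proc. Amer. Math. Soc.* 120, 1994.
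- [Wie69] H. Wiebe. Über homologische Invarianten lokaler Ringe. *Math. Ann.* 179, 1969.

## A Remaining proofs

### A.1 Proof of Lemma 3

**Part 1.** We may assume that the minimum is finite, say $n$. The class of $N(u,w)+xyz^2$ in degree $2n$ is $N(U,W)+XYZ^2$, for forms $U,W,Z$ that are not all zero.

The form $N$ has no non-trivial zero over $\mathbb F_q(Y)$. So unless $U=W=0$, the $X$-adic valuation of $N(U,W)$ is finite and even. Unless $Z=0$, that of $XYZ^2$ is odd. Hence the class is non-zero.

**Part 2.** Over $\mathbb F_{q^2}$, write $N(U,W)=(U+\omega W)(U+\omega'W)$ with $\omega\ne\omega'$. Define forms $S,T\in\mathbb F_q[X,Y]$ of degree $r$ by

$$S+\omega T=(X+\omega Y)^r.$$

Then $N(S,T)=\Delta^r$. The forms $S,T$ are coprime, since a common factor would divide both $(X+\omega Y)^r$ and $(X+\omega'Y)^r$. So the ideal $(S,T)$ contains all forms of degree at least $2r-1$. The discriminant of $N$ is non-zero, so the partial derivatives $N_U(S,T)$ and $N_W(S,T)$ generate the same ideal.

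Start with lifts $\xi,\eta\in R$ of $S,T$. Suppose that $e-N(\xi,\eta)$ has order at least $2r+i$, where $i\ge1$. Write its class in that degree as

$$N_U(S,T)S'+N_W(S,T)T'$$

with forms $S',T'$ of degree $r+i$. Add lifts of $S',T'$ to $\xi,\eta$. The quadratic term of this correction has order at least $2r+2i$, so the new error has order at least $2r+i+1$. Iterate. ∎

### A.2 Proof of Lemma 4

We adapt the usual Diophantine definition of being non-zero; compare [DL78]. Clear the denominators of the coefficients of $E$, and homogenise each equation with a new unknown $z_0$. Put

$$\theta_1:=XY/\Delta,\qquad\theta_2:=X(X+Y)/\Delta,\qquad\theta_3:=Y(X+Y)/\Delta.$$

Obtain $E'$ by adding, with new unknowns $z',\xi,\eta$, the equation

$$z_0z'=\prod_{i=1}^3\big(1+\theta_iN(\xi,\eta)\big).\tag{5}$$

Each $\theta_i$ has a simple zero at a place of $F$ with residue field $\mathbb F_q$. At such a place, all non-zero values of $N$ have even valuation. So the right side of (5) never vanishes over $F$. Thus every solution of $E'$ in $F$ has $z_0\ne0$ and gives a solution of $E$.

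Conversely, write a solution of $E$ over a common denominator $0\neq z_0\in\mathcal O$. Let $\mathfrak q$ be a prime of $\mathcal O$ dividing $z_0$. The $\theta_i$ have no common zero, so some $\theta_i$ is a unit at $\mathfrak q$.

Over the finite field $\mathcal O/\mathfrak q$, the form $N$ is either a field norm or a product of two independent linear forms. In both cases it represents $-1/\theta_i$. Its gradient at a representing pair is non-zero, so the representation lifts modulo every power of $\mathfrak q$. By the Chinese remainder theorem, some $\xi,\eta\in\mathcal O$ make the right side of (5) divisible by $z_0$. ∎

### A.3 Proof of Theorem 2

By Proposition 1, it suffices to decide $\mathrm{Uns}(R)$. By Krull's intersection theorem, a linear system that is unsolvable over a Noetherian ring is unsolvable modulo a power of some maximal ideal. We use this repeatedly.

#### A.3.1 Finite fibres

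We use the theorem of Derakhshan and Macintyre [DM23]: it is decidable whether a given first-order sentence of the language of rings holds in all the rings $\mathbb Z/\ell\mathbb Z$, $\ell\geq 2$.

By generic freeness, $R[1/e]$ is free over $\mathbb Z[1/e]$ for some $e\ge1$. Its rank is finite by hypothesis. So some $d$ bounds $\dim_{\mathbb F_p}R/pR$ for all $p$.

Let $\omega_1,\dots,\omega_n$ be the monomials of degree at most $d$ in the generators of $R$. They span every $R/pR$, since the spans of the monomials of degree at most $i$ grow strictly until they fill the ring. By induction on the number of prime factors of $\ell$, they generate every $R/\ell R$ additively.

An instance of $\mathrm{Uns}(R)$ is positive iff, for some $\ell\ge2$, there are

- an $R$-module $V$ whose additive group is a quotient of $(\mathbb Z/\ell\mathbb Z)^n$,
- an element $\varepsilon\in V$, and
- integer combinations $c_1,\dots,c_m$ of the $\omega_i$,

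such that no system $B_j(c)z=v_j(c)\varepsilon$ has a solution with entries in $V$. Indeed, for a positive instance we take $V=R/\ell R$ and $\varepsilon=1$, with $\ell$ sufficiently divisible. Conversely, a solution $z$ over $R$ would give the solution $z\varepsilon$ over $V$.

Such a module is described by an $n\times n$ relation matrix over $\mathbb Z/\ell\mathbb Z$ and one $n\times n$ matrix for each generator of $R$. The latter must induce commuting endomorphisms of $V$ that satisfy the finitely many defining relations of $R$. Only the residues modulo $\ell$ of the coefficients of the $c_i$ matter. So the whole condition is a computable first-order sentence about $\mathbb Z/\ell\mathbb Z$, independent of $\ell$. Apply [DM23] to its negation. ∎

#### A.3.2 Dimension one under (R4)

We use the following theorem of Dittmann and Fehm [DF24, Theorem 1.4(e), in the form stated after Corollary 1.5]. Assume (R4), and consider Boolean combinations of existential sentences in the language of valued fields with constants from $\mathbb F_p(h)$. It is decidable whether such a sentence holds in all completions of $\mathbb F_p(h)$, and hence whether it holds in some.

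**Step 1: digits.** Let $S:=(\mathbb Z/p^n\mathbb Z)[h]$. For each monic irreducible polynomial over $\mathbb F_p$, fix a monic lift $\pi\in S$, which we call a *prime*. Let $S_\pi$ be the $\pi$-adic completion and let $C:=S_\pi[1/\pi]$. Then $E:=C/pC$ is the corresponding completion of $\mathbb F_p(h)$, and $O:=S_\pi/pS_\pi$ is its valuation ring.

We give $C$ coordinates in $E$, as in the theory of Cohen rings [Sch72]. For $b\in E$ and $i<n$, put

$$\tau_i(b):=p^i\,\tilde b^{\,p^{n-1-i}}.$$

This does not depend on the lift $\tilde b\in C$. Put $\tau_i:=0$ for $i\ge n$.

The rings $C$ and $S_\pi$ are flat over $\mathbb Z/p^n\mathbb Z$. The elements $1,h,\dots,h^{p^r-1}$ form a basis of $E$ over its $p^r$-th powers, and likewise for $O$. Working successively modulo $p,p^2,\dots$, we can therefore write each element of $C$ uniquely as

$$\sum_{i<n}\ \sum_{j<p^{n-1-i}}h^j\tau_i(b_{ij}).$$

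It lies in $S_\pi$ iff all its *digits* $b_{ij}$ lie in $O$.

Let $\Sigma_l$ be Witt's integer polynomials, which satisfy $U^{p^r}+V^{p^r}=\sum_{l\le r}p^l\Sigma_l(U,V)^{p^{r-l}}$. Then

$$\begin{aligned}
\tau_i(b)+\tau_i(b')&=\textstyle\sum_{l\ge0}\tau_{i+l}(\Sigma_l(b,b')),\\
\tau_i(b)\,\tau_l(b')&=\tau_{i+l}\big(b^{p^l}b'^{\,p^i}\big),\\
h^{p^{n-1-i}}\tau_i(b)&=\tau_i(hb).
\end{aligned}$$

Apply these rules in order of increasing $i$. They express the digits of a sum or product as polynomials over $\mathbb F_p[h]$ in the digits of the arguments. They also compute the digits of any element of $S$, which lie in $\mathbb F_p[h]$. None of this depends on $\pi$.

**Step 2: $\mathrm{Uns}(S)$ is decidable.** A system $Bz=v$ over $S_\pi$ is unsolvable iff some row $\lambda$ over $C$ satisfies

$$\text{all entries of }\lambda B\text{ lie in }S_\pi,\qquad\lambda v\notin S_\pi.$$

Such a row clearly excludes a solution. Conversely, an unsolvable system is unsolvable over some $S/\pi^rS$. This local ring is Artinian Gorenstein, so linear forms separate the elements of its finite modules. Hence some row $\mu$ has $\mu B\equiv0$ and $\mu v\not\equiv0$ modulo $\pi^r$. Take $\lambda:=\mu/\pi^r$.

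Now fix an instance with $k$ systems. For each subset $I$ of them, Step 1 gives an existential sentence $\psi_I$, independent of $\pi$, with the following property: $\psi_I$ holds in $E$ iff some $c\in S_\pi^m$ makes all systems in $I$ unsolvable over $S_\pi$.

A system over $S$ is unsolvable iff it is unsolvable over some $S_\pi$. Unsolvability over $S_\pi$ survives sufficiently small $\pi$-adic changes of $c$. By the Chinese remainder theorem, the instance is therefore positive iff its systems can be partitioned into blocks $I$, assigned to distinct primes, so that each $\psi_I$ holds at its prime.

By [DF24], we can decide whether $\psi_I$ holds at a given prime: conjoin the statement that this prime has positive value. We can also decide whether it holds at some prime outside a given finite set: conjoin the statements that $h$ is integral and that the excluded primes are units. So for each $I$ we can list either all primes at which $\psi_I$ holds, or $k$ of them. There are at most $k$ blocks, so these lists suffice to decide whether an assignment exists.

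**Step 3: prime-power characteristic.** Suppose that $p^nR=0$ and $\dim R\le1$. By Noether normalisation of $R/pR$ and the nilpotence of $p$, the ring $R$ is a finite module over $S$ under some homomorphism $S\to R$.

Fix a presentation of this module and structure constants for multiplication. Write parameters and unknowns in coordinates, and absorb the module relations into additional unknowns. This reduces $\mathrm{Uns}(R)$ to $\mathrm{Uns}(S)$.

**Step 4: gluing.** Let $I_1,I_2$ be ideals of $R$ such that $I_1\cap I_2=0$ and $I:=I_1+I_2$ has finite index. We claim that $\mathrm{Uns}(R)$ is decidable if both $\mathrm{Uns}(R/I_1)$ and $\mathrm{Uns}(R/I_2)$ are.

Guess the cosets modulo $I$ of the parameters. Replace each system by the finitely many systems obtained by prescribing the cosets of its unknowns. A variable is confined to a coset by writing it as a representative plus a combination of generators of $I$ with variable coefficients.

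Since $I=I_1\oplus I_2$, each coset maps bijectively onto the product of its images in $R/I_1$ and $R/I_2$. So the parameters can be chosen independently on the two sides, and a system with prescribed cosets is solvable iff both its reductions are. Guess for each system a side on which it fails. Each of the finitely many guesses leaves one instance over each $R/I_i$. This proves the claim.

Finally, let $R$ be any of our rings with $\dim R\le1$. Its ideal $T$ of additive torsion is finitely generated, and so is killed by an integer $e\ge1$. Then $T\cap eR=0$. The ring $R/T$ is torsion-free of dimension at most one, so its quotient by any positive integer is finite. Hence $R/(T+eR)$ is finite, and $\mathrm{Uns}(R/T)$ is decidable by A.3.1.

The ring $R/eR$ is a finite product of rings covered by Step 3, so $\mathrm{Uns}(R/eR)$ is decidable by the claim. Apply the claim once more, to $T$ and $eR$. ∎

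### A.4 Proof of Theorem 3

The ring $R/pR$ has dimension one. So we can choose $\mathfrak p\ni p$ and $\mathfrak m$ such that $A=(R/\mathfrak p)_{\mathfrak m}$ is a discrete valuation ring, with a uniformiser $t\in R$. Its completion is $\mathbb F_q[[t]]$, in which the image of $R$ is dense. For $R=\mathbb F_p[h]$, take $\mathfrak p=0$ and $\mathfrak m=(h)$.

After clearing denominators, an existential sentence about $(\mathbb F_q((t)),t)$ becomes a finite disjunction of problems

$$f_1(c)=\dots=f_r(c)=0,\qquad g(c)\ne0,\qquad c\in\mathbb F_q[[t]]^m,\tag{6}$$

with coefficients in $\mathbb F_p[t]$. For $\kappa\ge1$, let $P_\kappa$ say that some $c\in R^m$ has $g(c)\ne0$ in $A$ and

$$\operatorname{ord}f_i(c)>\kappa\,(1+\operatorname{ord}g(c))\quad\text{for all }i.$$

Equivalently, the congruences $f_i(c)\equiv0$ and $\beta\equiv(tg(c))^\kappa$ modulo $t\beta A$ have a solution in $R$ with $\beta\neq0$ in $A$.

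The condition $\beta\notin(t\beta,Q)A$ says exactly that $\beta\ne0$ in $A$ and $Q\in t\beta A$. After introducing intermediate variables as in Lemma 2, these conditions are tree conditions. By Proposition 2 and Fact 2, an oracle for $\mathrm{LDiiP}(R)$ decides $P_\kappa$, uniformly in $\kappa$ and in (6).

If (6) is solvable, then every $P_\kappa$ holds, by density. For the converse we use Greenberg's theorem [Gre66]. For a finite polynomial system over an excellent henselian discrete valuation ring with uniformiser $t$, it provides $\kappa$ such that, for all $n\ge1$, every zero modulo $t^{\kappa n}$ is congruent modulo $t^n$ to an exact zero. Apply this over $\mathbb F_q[[t]]$ to a witness $c$ of $P_\kappa$, with $n:=1+\operatorname{ord}g(c)$. The resulting zero solves (6).

So (6) is unsolvable iff some $P_\kappa$ fails. The unsolvable instances are thus recursively enumerable relative to $\mathrm{LDiiP}(R)$.

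The solvable instances are recursively enumerable outright. By Greenberg's theorem over the henselisation of $\mathbb F_q[t]_{(t)}$, they have solutions in algebraic power series, and these form a computable ring. Running both enumerations decides (6). ∎
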